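\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Exact Price of Self-Correction in Dose-Finding Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-memory dose-finding designs recover quickly from a misleading run of patients, but they scatter their allocations. Long-memory designs concentrate on one dose, but they recover slowly. We prove that this trade-off binds every design, and we find its exact asymptotic form. Suppose that after any history, at most $T+\eps N$ of the next $N$ patients are expected to miss the maximum tolerated dose (MTD), for every $N$. We give a lower bound on $\eps$ that holds at every $T$. As $T\to\infty$, the best possible limit of $T\eps$ is an explicit constant $C(F)$, determined by the dose-toxicity curve $F$ at two doses. A nonparametric design attains this constant at all increasing curves with a unique MTD simultaneously. We also find the exact cost of self-correction when $T$ may grow with the sample size $n$. Under the convergence conditions of the interval design the cost is far smaller: almost-sure convergence is compatible with an allowance $T_n$ if and only if $T_n/\log n\to\infty$.

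\medskip
Keywords: Adaptive Designs, Dose Finding, Phase I Clinical Trials, Interval Design, Up-and-Down, Robustness, Sequential Probability Ratio Test
\end{abstract}

\section{Introduction}

A Phase~I trial searches a fixed set of doses for the one whose toxicity rate is nearest to a target $p$, the maximum tolerated dose (MTD). Its design is asked to do two things. It should treat most patients at the MTD, and it should find its way back when a few unrepresentative patients have sent it elsewhere.

The two main design families each do one of these well. Up-and-down designs \citep{DF94} react only to recent outcomes. They forget a bad start at a geometric rate, but they never stop wandering among several doses. The continual reassessment method \citep[CRM;][]{OPF90} and the interval designs \citep{IFC07,LY15} use accumulated data. They can settle on one dose, but a bad start stays in their estimates.

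\citet{OAH09} proved that the interval design converges almost surely when the MTD is the only dose in its interval. They closed their article with the contrast just described. They argued that the same long memory produces both sharp allocation and slow self-correction, and that this does not depend on the details of the design. \citet{OH13} gave extensive numerical evidence of sensitivity to early patients. Two questions remain. Is the trade-off a defect of existing designs, or a constraint on all designs? If it is a constraint, how much sharpness does a given speed of self-correction cost?

The closest results we know of are the following.
\begin{itemize}
\item \citet{SO96} and \citet{Az12} give conditions for convergence of the CRM. \citet{AMR11} prove that no design converges almost surely to the MTD on all increasing curves, and they construct one that converges in probability. These results do not bound the time needed to recover from a misleading history.
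\item For multi-armed bandits, \citet{GM08} prove that regret after a change is at least inversely proportional to the rate of exploration. Their sliding-window rule with window $T$ has a misallocation bound of order $(\log T)/T$, which leaves a logarithmic gap. Rates for related trade-offs are studied in two recent preprints \citep{Zh26,PR26}.
\item In change detection with a limited sampling rate, \citet{As88} and \citet{AR89} monitor a Brownian motion by brief, repeated sequential tests; see also \citet{Ya96}. \citet{BV13} treat discrete time with known distributions, and prove optimality as the false-alarm rate vanishes at a fixed sampling rate.
\end{itemize}

We answer both questions. Section~\ref{sec:lower} proves an inequality between sharpness and self-correction that holds for every design. Section~\ref{sec:upper} contains the main result, Theorem~\ref{thm:main}: the inequality is asymptotically exact, constant included, and one family of designs attains it at every curve. The result has the form of the theorem of \citet{LR85}, but its constant is not a Kullback--Leibler number. Section~\ref{sec:conv} treats convergent designs. Our design borrows the repeated tests of \citet{AR89}. What is new, to our knowledge, is the exact lower bound and its attainment without knowledge of the curve.

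\section{Preliminaries}\label{sec:prelim}

\subsection{Designs and Histories}

There are $m\ge2$ dose levels $d_1<\dots<d_m$ and a target $p\in(0,1)$. A curve is a vector $F=(F_1,\dots,F_m)$ of toxicity rates. Let $\cF$ be the set of curves with $0<F_1<\dots<F_m<1$ for which $|F_u-p|$ has a unique minimizer $u^*=u^*(F)$, the MTD. Patient $i$ receives dose $X_i$. Given the past and $X_i=d_u$, the outcome $Y_i$ is Bernoulli$(F_u)$.

A \emph{design} assigns to each history $h=(x_1,y_1,\dots,x_n,y_n)$ a probability distribution for the next dose. We write $|h|=n$. Nothing else is assumed, so the design may be randomized, Bayesian, run in cohorts, or allowed to skip doses. We consider only histories of positive probability, and these are the same for all $F\in\cF$. The symbol $E_F[\,\cdot\mid h]$ refers to the experiment continued from $h$ with outcomes drawn from $F$. Inside it, $M_N$ is the number of the next $N$ patients who are not treated at the MTD of $F$. Without conditioning, $M_n$ refers to the first $n$ patients.

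\subsection{Self-Correction and Bluntness}

\begin{definition}
For a design, a curve $F$ and a \emph{recovery allowance} $T>0$, let
\[
\eps_n(T,F)=\sup_{|h|=n}\ \sup_{N\ge1}\ \frac{\bigl(E_F[M_N\mid h]-T\bigr)_+}{N},
\qquad
\eps(T,F)=\sup_{n\ge0}\eps_n(T,F).
\]
We call $\eps(T,F)$ the \emph{bluntness} of the design at allowance $T$.
\end{definition}

Thus $\eps(T,F)$ is the least $\eps\ge0$ such that
\[
E_F[M_N\mid h]\le T+\eps N\qquad\text{for all $h$ and $N$.}
\]
The design may spend $T$ patients on undoing the past, and beyond that it misses the MTD at rate at most $\eps$. Taking the worst case over the past follows \citet{Lo71}.

An up-and-down design with stationary allocation law $\pi$ has $\eps(T,F)=1-\pi_{u^*}$ for all large $T$, so a larger allowance does not make it sharper. The interval design has the opposite weakness. If it has treated $k$ patients at a wrong level with an observed rate near $p$, it stays there for a further number of patients proportional to $k$, whatever their outcomes.

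\subsection{The Constant}

For distinct $f,g\in(0,1)$, define
\begin{equation}\label{eq:C}
\begin{split}
O_k(f,g)&=\sum_{j=0}^k\binom kj\min\bigl\{f^j(1-f)^{k-j},\,g^j(1-g)^{k-j}\bigr\},\\
C(f,g)&=\exp\Bigl\{\sum_{k\ge1}\frac{O_k(f,g)}{k}\Bigr\}.
\end{split}
\end{equation}
Here $O_k$ is the overlap of two Binomial laws. Since $O_k\le\bigl(\sqrt{fg}+\sqrt{(1-f)(1-g)}\bigr)^k$, the function $C$ is finite and continuous. Its reciprocal is the $L$-number of \citet{Lo77}.

\begin{definition}
The \emph{rival} of the MTD is $v=u^*+1$ if $F_{u^*}<p$ and $u^*<m$, and $v=u^*-1$ if $F_{u^*}>p$ and $u^*>1$. In these cases
\[
C(F)=C\bigl(F_v,\,2p-F_{u^*}\bigr).
\]
In all other cases there is no rival, and $C(F)=0$.
\end{definition}

The number $2p-F_{u^*}$ is the toxicity rate at which the rival would tie with the MTD. It lies strictly between $p$ and $F_v$.

We will use the ladder identities for a random walk $Z_k$ \citep[Section XII.7]{Fe71}. If $\sigma=\min\{k\ge1:Z_k\le0\}$, then
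\begin{equation}\label{eq:ladder}
E\sigma=\exp\sum_{k\ge1}\frac{P(Z_k>0)}k,\qquad
P(\sigma=\infty)=\exp\Bigl\{-\sum_{k\ge1}\frac{P(Z_k\le0)}k\Bigr\}.
\end{equation}
Let $\Lambda_k$ be the likelihood ratio of $g$ against $f$ after $k$ i.i.d.\ Bernoulli observations, with $\Lambda_0=1$. Put
\begin{equation}\label{eq:sigma}
\sigma=\min\{k\ge1:\Lambda_k\le1\},\qquad q=q(f,g)=P_g(\sigma=\infty).
\end{equation}
Stopping times below may be randomized and may equal zero. We write $\KL(f,g)$ for the Kullback--Leibler divergence between two Bernoulli laws. The next lemma is a form of the classical optimality of one-sided sequential tests \citep{Lo77}. Its short proof is a version of the prevailing-charge argument of \citet{We92}.

\begin{lemma}\label{lem:sprt}
Let $C=C(f,g)$.

(i) $C=E_f\sigma/q\ge1/\KL(f,g)$.

(ii) Every stopping time $\tau$ with $E_f\tau<\infty$ satisfies $E_f\tau\ge C(1-E_f\Lambda_\tau)$.
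\end{lemma}

\begin{proof}
(i) Apply (\ref{eq:ladder}) to $\log\Lambda_k$, and note that $O_k=P_f(\Lambda_k>1)+P_g(\Lambda_k\le1)$. This gives the equality. Also $E_f\Lambda_\sigma=P_g(\sigma<\infty)=1-q$. By Wald's identity, $q\le E_f(-\log\Lambda_\sigma)=\KL(f,g)E_f\sigma$.

(ii) Let $\mu_k=\min_{0\le i\le k}\Lambda_i$. Let $0=\sigma_0<\sigma_1<\dots$ be the times obtained by repeating the rule $\sigma$ on fresh observations. Then $\mu_k=\Lambda_{\sigma_j}$ for $\sigma_j\le k<\sigma_{j+1}$, and so
\[
E_f\sum_{k\ge0}\mu_k=\sum_{j\ge0}(1-q)^jE_f\sigma=C.
\]
Bound $\mu_k$ by $1$ for $k<\tau$, and by $\min_{\tau\le i\le k}\Lambda_i$ for $k\ge\tau$. The strong Markov property gives $C\le E_f\tau+C\,E_f\Lambda_\tau$.
\end{proof}

\section{A Trade-Off for All Designs}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $F,G\in\cF$ differ at the level $v=u^*(G)$ and nowhere else. For an arbitrary design, let
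\[
\pi_v=\liminf_{n\to\infty}\frac1n\sum_{i=1}^nP_F(X_i=d_v).
\]
Then for every $T>0$,
\begin{equation}\label{eq:lower}
T\,\pi_v\ \ge\ C(F_v,G_v)\Bigl(\sqrt{1-\pi_v}-\sqrt{\eps(T,G)}\Bigr)_+^2 .
\end{equation}
\end{theorem}

The proof follows the number of future misallocations that the design would make if $G$ were true, along an experiment in which $F$ is true. Each patient treated away from $d_v$ lowers this number by about one. It cannot fall forever, and only observations at $d_v$ can push it back up. The next lemma supplies a function that measures how many such observations are needed.

Write $f=F_v$, $g=G_v$ and $C=C(f,g)$. Define
\[
\psi(x)=\inf\{E_f\tau:\ E_f\tau<\infty,\ E_f\Lambda_\tau\le x\}\quad(0<x\le1),
\]
and put $\psi(x)=C(1-x)$ for $x>1$.

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex on $(0,1]$, and:
\begin{enumerate}
\item[(a)] $0\le\psi(x)\le C\log(1/x)$ for $0<x\le1$;
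\item[(b)] $\psi(x)-\psi(y)\ge C(y-x)$ for $0<x\le y$;
\item[(c)] $\psi(x)-\psi((1+\delta)x)\le C\delta$ for $0<x\le1$ and $\delta>0$;
\item[(d)] $\psi(gx_1+(1-g)x_0)\le1+f\psi(x_1)+(1-f)\psi(x_0)$ for $x_0,x_1\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity follows by randomizing between two stopping times.

(a) Repeat the rule $\sigma$ an independent Poisson$(\lambda)$ number of times. This gives $E_f\Lambda_\tau=e^{-\lambda q}$ and $E_f\tau=\lambda qC$.

(b) For $x<y\le1$, convexity and $\psi(1)=0$ give $\psi(x)-\psi(y)\ge\psi(x)(y-x)/(1-x)$. Lemma~\ref{lem:sprt}(ii) gives $\psi(x)\ge C(1-x)$. To the right of $1$ the slope is $-C$ by definition.

(c) Running two rules in succession shows that $\psi(xy)\le\psi(x)+\psi(y)$ on $(0,1]$. If $(1+\delta)x\le1$, the difference in (c) is therefore at most $\psi(1/(1+\delta))\le C\delta$. Otherwise, by (a), it is at most $C\{-\log x+(1+\delta)x-1\}$. This expression increases on $[1/(1+\delta),1]$ and equals $C\delta$ at $x=1$.

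(d) Take one observation $Y$, and then use a nearly optimal rule for $x_Y$. The combined rule has $E_f\Lambda_\tau\le gx_1+(1-g)x_0$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $F,G,v$ be as in Theorem~\ref{thm:lower}, and suppose that $\eps_k(T,G)\le e$ for $n_1\le k\le n_2$. Let $\ell=n_2-n_1$ and $A=\sum_{n_1<i\le n_2}P_F(X_i=d_v)$. For any $H,c>0$, with $B=T+eH+c$,
\begin{equation}\label{eq:block}
A\ \ge\ C\Bigl\{\frac{\ell-A}{B}-\frac{\ell}{H}-\log\frac Bc\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=H/(1+H)$ and
\[
U(h)=c+\sum_{t\ge1}\beta^tP_G(X_{|h|+t}\ne d_v\mid h).
\]
The sum equals $E_G[M_N\mid h]$ for an independent random $N$ with $P(N\ge t)=\beta^t$, whose mean is $H$. Hence $x(h)=U(h)/B$ lies in $[c/B,1]$ when $n_1\le|h|\le n_2$.

Let $h'$ be $h$ extended by one patient, and let $\xi=\xi(h)$ be the probability that this patient does not receive $d_v$. Then $U(h)-c=\beta\{\xi+E_G[U(h')\mid h]-c\}$, which implies
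\begin{equation}\label{eq:rec}
E_G[U(h')\mid h]\le(1+1/H)\,U(h)-\xi .
\end{equation}
Fix $n_1\le|h|<n_2$ and write $\bar x=E_G[x(h')\mid h]$. By (\ref{eq:rec}) and Lemma~\ref{lem:psi}(b) and (c),
\begin{equation}\label{eq:up}
\psi(\bar x)\ge\psi\bigl((1+1/H)x(h)\bigr)+\frac{C\xi}B\ge\psi(x(h))+\frac{C\xi}{B}-\frac CH .
\end{equation}

Now condition also on the next dose $d_u$. We claim that
\[
\psi\bigl(E_G[x(h')\mid h,d_u]\bigr)\le\mathbf 1[u=v]+E_F[\psi(x(h'))\mid h,d_u].
\]
For $u\ne v$ the outcome has the same law under $F$ and $G$, and this is Jensen's inequality. For $u=v$ it is Lemma~\ref{lem:psi}(d). The law of the next dose given $h$ does not depend on the curve. Averaging over it and using convexity again, we get
\begin{equation}\label{eq:down}
\psi(\bar x)\le1-\xi+E_F[\psi(x(h'))\mid h].
\end{equation}

Combine (\ref{eq:up}) and (\ref{eq:down}), take expectations under $F$, and sum over $|h|=n_1,\dots,n_2-1$. The terms $1-\xi$ add up to $A$ and the terms $\xi$ to $\ell-A$. The $\psi$ terms telescope, and by Lemma~\ref{lem:psi}(a) each lies between $0$ and $C\log(B/c)$.
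\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:block} with $e=\eps(T,G)$ and $n_1=0$. Divide by $n_2$, let $n_2\to\infty$ along a sequence that attains the lower limit, and then let $c\to0$. With $r=\sqrt{1-\pi_v}$, this gives
\[
\pi_v\ge C\Bigl\{\frac{r^2}{T+eH}-\frac1H\Bigr\}\qquad\text{for all }H>0.
\]
It remains to note that
\begin{equation}\label{eq:opt}
\sup_{H>0}\Bigl\{\frac{r^2}{T+eH}-\frac1H\Bigr\}\ge\frac{(r-\sqrt e)_+^2}{T}.
\end{equation}
To see this, take $H=T/\{\sqrt e\,(r-\sqrt e)\}$ if $0<\sqrt e<r$, and let $H\to\infty$ otherwise.
\end{proof}

Suppose that $F$ has a rival $v$. Replace $F_v$ by any value strictly between $F_{u^*}$ and $2p-F_{u^*}$. The result is a curve $G\in\cF$ whose MTD is $v$, and we call it an \emph{alternative} to $F$. Setting $\pi_v=0$ in (\ref{eq:lower}) confirms that slow self-correction does not depend on design details.

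\begin{corollary}\label{cor:fragile}
Suppose that $E_FM_n=o(n)$ for just one curve $F$ that has a rival. Then $\eps(T,G)=1$ for every alternative $G$ and every $T$.
\end{corollary}

The histories responsible for this need not be contrived. A similar inequality holds when the earlier patients are simply a random sample from another curve.

\begin{proposition}\label{prop:typical}
Let $F,G\in\cF$ be arbitrary, let $v=u^*(G)$, and let $h_n$ be the history of the first $n$ patients. Suppose that $E_F\bigl[E_G[M_N\mid h_n]\bigr]\le T+eN$ for all $n$ and $N$. If $\pi$ is a limit point of the expected allocation frequencies under $F$, then
\[
T\sum_u\pi_u\KL(F_u,G_u)\ge(1-\pi_v-\sqrt e)_+^2 .
\]
\end{proposition}

\begin{proof}
Define $U$, $\xi$ and $B$ as above. Then $c\le U\le c+H$ and $E_FU(h_n)\le B$, and (\ref{eq:rec}) still holds. The inequality $E_P\log\phi\le\log E_Q\phi+\KL(P,Q)$ gives
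\[
E_F[\log U(h')\mid h]\le\log U(h)+\frac1H-\frac{\xi(h)}{U(h)}+\sum_uP(d_u\mid h)\KL(F_u,G_u).
\]
Average under $F$ over $h_0,\dots,h_{n-1}$, and denote this average by $\langle\cdot\rangle$. The bounded terms $\log U$ telescope. By the Cauchy--Schwarz inequality, $\langle\xi/U\rangle\ge\langle\xi^2/U\rangle\ge\langle\xi\rangle^2/B$. In the limit, $\sum_u\pi_u\KL(F_u,G_u)\ge(1-\pi_v)^2/B-1/H$. Let $c\to0$ and use (\ref{eq:opt}).
\end{proof}

\section{Probing-Design Optimality}\label{sec:upper}

\subsection{The Design}

The design first locates the MTD by a group up-and-down search. It then stays there, except for periodic visits to the rival. Each visit ends as soon as its own data favor staying with the current choice.

\begin{definition}\label{def:probe}
A \emph{probing design} is a sequence of rounds. A round has a parameter $R\ge3$, with which we set $s=\lceil(\log R)^4\rceil$ and $\eta=s^{-1/3}$. It has two stages.

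(i) \emph{Search.} Start at the level last used, or at any level in the first round. Treat cohorts of $s$ patients. Move up one level if the cohort's toxicity rate is below $p$, and down one level otherwise. Stop when this rule would reverse direction or leave the dose range.

If it would leave the range, the last level is the \emph{incumbent} $u$. If it would reverse, the incumbent is whichever of the last two levels had its rate closer to $p$, with ties going to the lower level. Let $a$ be the incumbent's rate. After a reversal with $|a-p|>\eta$, the other of the two levels is the \emph{challenger}. In all other cases there is no challenger, and we put $q=1$.

If there is a challenger, let $b$ be its rate and let $g=2p-a$. If $b\in\{0,1,g\}$, the round ends at once. Otherwise $g$ lies strictly between $p$ and $b$, and we put $q=q(b,g)$ as in (\ref{eq:sigma}).

(ii) \emph{Residence.} Repeat the following cycle $s^2$ times, but end the round at the first alarm.
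\begin{itemize}
\item Treat $\lceil qR/s\rceil$ cohorts of $s$ patients at the incumbent. A cohort whose rate differs from $a$ by more than $2\eta$ raises an alarm.
\item If there is a challenger, \emph{probe} it. Treat patients there one at a time, until the likelihood ratio of $g$ against $b$, computed from this probe alone, is at most $1$. If this does not happen within $s$ patients, raise an alarm.
\end{itemize}
\end{definition}

The design uses no model and never skips a level. With $R$ fixed it has finitely many internal states. A search takes at most $ms$ patients and a cycle at most $qR+2s$. For large $R$, a round therefore takes at most $2s^2R$ patients.

\subsection{The Exact Trade-Off}

\begin{theorem}\label{thm:main}
Consider a family of designs indexed by $T$, and let $\eps(T,F)$ refer to the design with index $T$.

(i) If $\eps(T,G)\to0$ as $T\to\infty$ for every $G\in\cF$, then
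\[
\liminf_{T\to\infty}T\,\eps(T,F)\ge C(F)\qquad\text{for every }F\in\cF .
\]

(ii) The probing designs that use $R=T-\sqrt T$ in every round satisfy
\[
\lim_{T\to\infty}T\,\eps(T,F)=C(F)\qquad\text{for every }F\in\cF .
\]
\end{theorem}

A hypothesis like the one in (i) is needed, because the design that always gives $d_1$ is perfect whenever $d_1$ is the MTD.

The difficulty in (ii) is that a misleading history can corrupt $a$ and $b$, which determine both the probe and its frequency. Part (i) of the next lemma shows that recovery is timely whatever their values. Part (ii) shows that accurate values give the optimal cost. From here on, $K$ and $\kappa$ are positive constants that may depend on $F$ and may change from line to line.

\begin{lemma}\label{lem:round}
For each $F\in\cF$ there are $R_0$ and numbers $\delta_R\downarrow0$ such that the following hold under $F$ for all $R\ge R_0$.

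(i) From any point in a round, and after any history, the expected number of misallocations in the rest of the round is at most $R+Ks^3$.

(ii) For a new round started at any level, the number $Z$ of misallocations and the length $\ell$ satisfy $EZ\le(C(F)+\delta_R)E\ell/R$.
\end{lemma}

\begin{proof}
Call a cohort \emph{accurate} if its rate is within $\eta$ of the true rate. By Hoeffding's inequality, a new cohort is inaccurate with probability at most $2\exp\{-2(\log R)^{4/3}\}$. This tends to zero faster than every power of $R$.

When $g<b$, a probe with $S_k$ toxicities among its first $k$ patients ends at the first $k$ with $S_k\ge\theta k$. The slope $\theta=\theta(b,g)$ is continuous and lies in $(g,b)$. When $g>b$ the inequalities are reversed.

(i) Finishing the search takes at most $ms$ patients. We may therefore start within the residence, with an arbitrary search result. There are three cases.

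\emph{Case 1: $u=u^*$.} Only probes misallocate, and they take at most $s^3$ patients in all.

\emph{Case 2: $u\ne u^*$ and $|a-F_u|>3\eta$.} Every accurate cohort at $u$ raises an alarm. New cohorts begin at most $2s$ patients apart, and each is accurate with probability at least $1/2$. The round ends within $6s$ patients on average.

\emph{Case 3: $u\ne u^*$ and $|a-F_u|\le3\eta$.} Here $F_u\ne p$. Assume that $F_u<p$; the other case is its mirror image. Then $u^*>u$, so that $u<m$ and
\[
F_{u+1}\le F_{u^*}<2p-F_u .
\]
For large $R$ we have $a<p-\eta$. A search that stops at the end of the range with $a<p$ has incumbent $m$. So this search ended in a reversal, and the challenger is $u+1$.

For large $R$ we also have $\theta>g\ge F_{u+1}+\kappa$. A new probe raises an alarm with probability at least
\[
q'=P_{F_{u+1}}(S_k<\theta k\text{ for all }k\ge1).
\]
Since $F_{u+1}<g$, a monotone coupling gives $q'\ge q$. Moreover
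\[
q'\ge q_1:=P_{F_{u+1}}\bigl(S_k<(F_{u+1}+\kappa)k\text{ for all }k\ge1\bigr).
\]
The number $q_1$ is positive by (\ref{eq:ladder}), and it does not depend on $R$, $a$ or $b$. A probe already in progress takes at most $s$ more patients. The expected remaining length of the round is thus at most
\[
s+\frac{qR+2s}{q'}\le R+s+\frac{2s}{q_1}.
\]

(ii) Let $\mathcal A$ be the event that all cohorts in the search are accurate. Its complement contributes at most $2s^2R\,P(\mathcal A^c)=o(1)$ to $EZ$.

Take $R$ large and suppose that $\mathcal A$ occurs. Every level with $F_u\ne p$ then sends the search toward the target. If $F_{u^*}\ne p$, the search ends at the two levels that straddle $p$, or at the boundary level $u^*$ if there are no such levels. So the incumbent is $u^*$, and the challenger is the rival, if there is one. If $F_{u^*}=p$, the search ends at $u^*$ or at a pair that contains it. Again the incumbent is $u^*$, and there is no challenger because $|a-p|\le\eta$. In either case only an inaccurate cohort can raise an alarm at the incumbent, and the probability that the round contains one is $o(1)$.

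If there is no rival, it follows that $EZ\le ms+o(1)$ and $E\ell\ge(1-o(1))s^2R$. This proves (ii) with $C(F)=0$.

Now let $v$ be the rival, and write $f=F_v$ and $g_0=2p-F_{u^*}$. On $\mathcal A$ we have $|b-f|\le\eta$ and $|g-g_0|\le\eta$, so the residence takes place. Condition on a search result in $\mathcal A$. All the estimates below are uniform in that result. Let $\Lambda_k$ be the probe's likelihood ratio of $g$ against $b$, and let $\sigma$ be the probe's length without truncation. By (\ref{eq:ladder}),
\[
\log\frac{E_f\sigma}{q}=\sum_{k\ge1}\frac{P_f(\Lambda_k>1)+P_g(\Lambda_k\le1)}{k}.
\]
The $k$th numerator differs from $O_k(b,g)$ by at most $k|b-f|$, so it tends to $O_k(f,g_0)$. The slope $\theta$ stays bounded away from both $f$ and $g$, so each of the two probabilities is at most $e^{-\kappa k}$. Dominated convergence gives
\[
E_f\sigma/q\to C(f,g_0)=C(F).
\]
The same exponential bounds show that $q$ is bounded away from zero, and that some probe raises an alarm with probability at most $s^2e^{-\kappa s}=o(1)$. Hence
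\begin{align*}
E[Z\mid\text{search}]&\le ms+s^2E_f\sigma=(C(F)+o(1))\,s^2q,\\
E[\ell\mid\text{search}]&\ge(1-o(1))\,s^2qR .
\end{align*}
Take expectations over $\mathcal A$. Since $E\ell/R\to\infty$, the contribution of $\mathcal A^c$ is absorbed into $\delta_R$.
\end{proof}

Fix a history $h$, and consider the rounds that begin among the next $N$ patients. Let round $j$ have parameter $R_j\ge R_0$, length $\ell_j$ and $Z_j$ misallocations. Whether round $j$ is one of these rounds is known when it begins. Lemma~\ref{lem:round}(ii) therefore gives
\begin{equation}\label{eq:rounds}
E_F\Bigl[\sum_jZ_j\Bigm| h\Bigr]\le E_F\Bigl[\sum_j\bigl(C(F)+\delta_{R_j}\bigr)\frac{\ell_j}{R_j}\Bigm| h\Bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We may assume that $F$ has a rival $v$. Let $G$ be an alternative. Since $\pi_v\le\eps(T,F)\to0$ and $\eps(T,G)\to0$, Theorem~\ref{thm:lower} gives $\liminf T\eps(T,F)\ge C(F_v,G_v)$. Let $G_v\to2p-F_{u^*}$ and use the continuity of $C$.

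(ii) Bound the round in progress by Lemma~\ref{lem:round}(i), and the later rounds by (\ref{eq:rounds}). Since $\sum_j\ell_j\le N+2s^2R$,
\[
E_F[M_N\mid h]\le R+Ks^3+\frac{C(F)+\delta_R}{R}\,N\qquad\text{for all $h$ and $N$.}
\]
For large $T$ we have $R+Ks^3\le T$. Hence $\limsup T\eps(T,F)\le C(F)$ for every $F$, and (i) supplies the matching lower bound.
\end{proof}

\section{Convergent Designs}\label{sec:conv}

By Corollary~\ref{cor:fragile}, a design whose misallocation rate vanishes on all of $\cF$ cannot recover within a fixed allowance. We therefore let the allowance grow with the length of the history.

\begin{definition}
A \emph{schedule} is a positive nondecreasing sequence $(T_n)$. A design \emph{keeps to the schedule} on a class of curves if $\eps_n(T_n,F)\to0$ for every $F$ in the class.
\end{definition}

\subsection{All Increasing Curves}

Recall that $(T_n)$ is regularly varying with index $\gamma$ if $T_{\lfloor\lambda n\rfloor}/T_n\to\lambda^\gamma$ for all $\lambda>0$. The main example is $T_n=n^\gamma$. We use the uniform convergence theorem, Potter's bound and Karamata's theorem \citep[Chapter 1]{BGT87}.

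\begin{theorem}\label{thm:schedule}
Let $T_n\to\infty$ be a regularly varying schedule with index $\gamma\in[0,1)$. Every design that keeps to it on $\cF$ satisfies
\[
\liminf_{n\to\infty}\frac{T_n}{n}\,E_FM_n\ \ge\ \frac{C(F)}{1-\gamma}\qquad\text{for every }F\in\cF .
\]
There is a single probing design that keeps to the schedule on $\cF$ and has $(T_n/n)E_FM_n\to C(F)/(1-\gamma)$ for every $F\in\cF$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $F$ have a rival $v$, and let $G$ be an alternative. Fix an integer $J\ge2$. Put $n_j=\lfloor jn/J\rfloor$ and
\[
e=\frac1n+\sup_{k\ge n_1}\eps_k(T_k,G),
\]
so that $e\to0$ as $n\to\infty$. For $2\le j\le J$, apply Lemma~\ref{lem:block} between $n_{j-1}$ and $n_j$, with $T=T_{n_j}$, $H=T/\sqrt e$ and $c=1$. Then $B\sim T$, $1/H=o(1/T)$ and $\log B=o(\ell/T)$. Hence $A\ge(C(F_v,G_v)-o(1))\ell/T$. Adding over the blocks gives
\[
\liminf_{n\to\infty}\frac{T_n}nE_FM_n\ge C(F_v,G_v)\sum_{j=2}^J\frac1J\Bigl(\frac jJ\Bigr)^{-\gamma}.
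\]
Now let $J\to\infty$ and $G_v\to2p-F_{u^*}$.

\emph{Attainment.} A round that begins after $k$ patients uses the parameter $R(k)=\max\{3,T_k-\sqrt{T_k}\}$, which is nondecreasing in $k$.

We first check the schedule. Let $|h|=n$ be large. The round in progress costs at most $R(n)+K(\log T_n)^{12}$. This follows from Lemma~\ref{lem:round}(i) if its parameter is at least $R_0$, and otherwise its length is bounded. In (\ref{eq:rounds}), all rounds but the last contribute at most $KN/R(n)$ together. The last contributes at most $K(\log T_{n+N})^8$. Potter's bound gives $T_{n+N}\le2T_n(1+N/n)$, so this is at most $K\{(\log T_n)^8+N/n\}$. Altogether, for large $n$,
\[
E_F[M_N\mid h]\le T_n+KN\Bigl(\frac1{R(n)}+\frac1n\Bigr),
\]
and the design keeps to the schedule.

Next we bound $E_FM_n$. Rounds with parameter below $R_0$ contain a bounded number of patients in total. A round that begins after $k$ patients has length $o(k)$, because $\gamma<1$. Thus $R(k)/T_i\to1$ as $k\to\infty$, uniformly over the patients $i$ in that round. By (\ref{eq:rounds}) and Karamata's theorem,
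\[
E_FM_n\le O(1)+\bigl(C(F)+o(1)\bigr)\sum_{i\le n+o(n)}\frac1{T_i}
=\Bigl(\frac{C(F)}{1-\gamma}+o(1)\Bigr)\frac n{T_n}.\qedhere
\]
\end{proof}

\subsection{The Interval Conditions}

Fix $0<p_-<p<p_+<1$. Let $\cI$ be the set of $F\in\cF$ for which $F_{u^*}\in(p_-,p_+)$ and no other level has its rate in $[p_-,p_+]$. These are the conditions of Theorem~1(i) of \citet{OAH09}. Within $\cI$, the outcomes at a wrong level reveal that it is wrong, and so no probing is needed.

\begin{theorem}\label{thm:interval}
Let $(T_n)$ be a schedule. There is a design that keeps to it on $\cI$ and converges almost surely to the MTD for every $F\in\cI$, if and only if $T_n/\log n\to\infty$.

In that case the design can be chosen so that, for each $F\in\cI$ and all large $n$, the expected total number of misallocations after any history of length $n$ is at most $T_n$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We give the interval design a growing window. Let
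\[
w(t)=\max\bigl\{1,\ \min\bigl(\lceil t/2\rceil,\lfloor T_{\lceil t/2\rceil}/2\rfloor\bigr)\bigr\}.
\]
Then $w$ is nondecreasing, $w(2t)\le t$, and $\sum_te^{-\kappa w(t)}<\infty$ for every $\kappa>0$.

A \emph{visit} is a maximal run of patients at one level. After the $t$th patient of a visit, compute the toxicity rate $r$ of the last $w=w(t)$ patients. Escalate one level if $r\le p_--1/w$, and de-escalate one level if $r\ge p_++1/w$. Stay otherwise, and also when the move would leave the dose range. Fix $F\in\cI$. We establish three facts.

First, visits to wrong levels are short. Suppose that after a history of length $n\ge1$ the design is $t\le n$ patients into a visit to a wrong level. For $j\ge w(2n)$ we have $w(t+j)\le j$, because $w(t+j)\le w(2n)$ if $j\le n$, and $w(t+j)\le w(2j)$ if $j>n$. After $j$ more patients the window thus holds only new outcomes. By Hoeffding's inequality, the visit continues beyond that point with probability at most $Ke^{-\kappa w(t+j)}$. Its expected remaining length is therefore at most $w(2n)+K$. In the same way, a new visit to a wrong level has expected length at most $K$.

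Second, a new visit to a wrong level ends with a move toward the MTD with probability at least $\kappa$. A fixed finite run of non-toxicities forces escalation, and one of toxicities forces de-escalation.

Third, a new visit to the MTD lasts forever with probability at least $\kappa$. Write $f=F_{u^*}$ and $\delta=\min(f-p_-,p_+-f)$. With positive probability, the number of toxicities among its first $t$ patients is $\lfloor tf\rfloor$ for all $t\le t_0$. Every block sum up to time $t_0$ then differs from $f$ times its length by less than $1$, and no move occurs. A move at a time $t>t_0$ requires the outcomes in the window that come after $t_0$ to deviate from their expected sum by at least $\delta w(t)$. The probability of any such move is at most $\sum_{t>t_0}2e^{-2\delta^2w(t)}$, which is below $1/2$ for large $t_0$.

By the second and third facts, from the start of any visit the design is absorbed at the MTD within $m$ visits with probability at least $\kappa$. The expected number of new visits is thus bounded. By the first fact, the expected total number of misallocations after the history is at most $w(2n)+K$. This is finite, which gives almost-sure convergence, and it is at most $T_n$ for large $n$.

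\emph{Necessity.} The argument is a change of measure of the kind used for detection delays since \citet{Lo71}. Suppose that $T_n\le D\log n$ for some constant $D$ and infinitely many $n$, and that a design keeps to the schedule on $\cI$. By symmetry we may assume that $p-p_-\le p_+-p$. For small $\delta>0$, choose $F,G\in\cI$ with
\[
F_1=p_-+\delta,\qquad G_1=p_--\delta,\qquad G_2=p,
\]
and with all other rates above $p_+$. Their MTDs are levels $1$ and $2$, respectively. Take $\delta$ so small that each outcome at $d_1$ is at least $e^{-\lambda}$ times as likely under $F$ as under $G$, where $\lambda<1/(8D)$.

Take a large $n$ with $T_n\le D\log n$, and let $N=\lceil4D\log n\rceil$. If $n/2\le|h|\le n$, then $E_G[M_N\mid h]\le T_n+o(N)\le N/2$. So under $G$, with probability at least $1/2$, one of the next $N$ patients is not given $d_1$. The first such assignment follows fewer than $N$ new outcomes, all of them at $d_1$. Under $F$ the same event thus has probability at least $e^{-\lambda N}/2\ge n^{-1/2}$.

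Apply this to successive blocks of $N$ patients. We obtain
\[
P_F(X_i=d_1\text{ for all }n/2<i\le n)\le(1-n^{-1/2})^{n/(3N)}\to0
\]
along these values of $n$. Almost-sure convergence under $F$ would make this probability tend to $1$.
\end{proof}

\section{Discussion}

\subsection{The Trade-Off at Phase I Sample Sizes}

Theorem~\ref{thm:lower} holds at every allowance, so it can be evaluated for realistic curves. Let $p=0.3$ and
\[
F=(0.10,\,0.25,\,0.45,\,0.60),\qquad G=(0.10,\,0.25,\,0.30,\,0.60).
\]
The MTD is $d_2$ under $F$ and $d_3$ under $G$. By Lemma~\ref{lem:sprt}, $C(0.45,0.30)\ge1/\KL(0.45,0.30)>20$. If a design has bluntness at most $\eps<1/2$ on both curves, then
\[
T>20\,\frac{(\sqrt{1-\eps}-\sqrt\eps)^2}{\eps}.
\]
A guarantee of $80\%$ of patients at the MTD thus needs an allowance above $20$ patients, and a guarantee of $90\%$ needs one above $80$. If only ordinary samples from $F$ are considered as histories, Proposition~\ref{prop:typical} still puts the second figure above $68$. These allowances are as large as a whole Phase~I trial, or larger. No choice of model, prior or hybrid rule can reduce them.

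\subsection{Implications for Design}

The cost of self-correction depends on what the design must distinguish. To follow the MTD on every increasing curve, it must keep returning to the rival, and the product of allowance and bluntness cannot fall below $C(F)$ in the limit. The lower bound counts visits to the rival alone. When the MTD is below target and has a rival, it is therefore a lower bound on the rate of overdosing.

Under the interval conditions the conflict nearly disappears. The convergence proved by \citet{OAH09} does not need the long memory of the interval design. A window that grows slightly faster than $\log n$ preserves almost-sure convergence, and it limits the damage from any history to about the window's length. Theorem~\ref{thm:interval} shows that no design can keep to a faster schedule on the whole class.

\subsection{Limitations}

Theorems~\ref{thm:main}--\ref{thm:interval} are asymptotic and pointwise in $F$. The probing design is built to attain the constant, and its cohort sizes are not intended for a trial of thirty patients. Our criterion counts all misallocations equally. It also concerns expectations, so it does not describe the run-to-run variability documented by \citet{OH13}. Finally, we do not claim that (\ref{eq:lower}) is exact at a fixed allowance. Finding the best design when $T$ is comparable to $C(F)$ remains open.

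\end{document}
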